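# HAUSDORFF DIMENSION OF THE SOLUTION SET OF A GENERIC NONCONVEX SET-VALUED OPTIMIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider set-valued optimization problems with $n$ variables and $m\ge2$ objectives, ordered by a closed convex pointed cone with nonempty interior. Nothing is assumed about the objective $F$ or the constraints. We prove that, for Lebesgue almost every linear operator $T$, the local weak minimizers of $F-T$ form a set of Hausdorff dimension at most $\frac{11}{6}(m-1)$ in the decision space. For rank-one perturbations along a fixed interior direction of the cone, the best bound valid for all $n$ is $2(m-1)$, so the gain comes from using the whole space of operators. The bound $\frac{11}{6}(m-1)$ cannot be replaced, for all $n$, by a number below $2m(m-1)/(2m-1)$. The optimal value is left open.

**Key words:** *weak subgradient, set-valued mapping, weak minimizer, generic perturbation, Hausdorff dimension*

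**Mathematics Subject Classification:** *90C29, 49J53, 28A78*

## 1 Introduction

A multiplier rule is useful because it leaves few candidates for a solution. For a smooth problem with $n$ variables and $m$ objectives, it gives $n$ equations in $n+m-1$ unknowns, so one expects a solution set of dimension $m-1$. Smale [19] and de Melo [4] developed this picture for generic smooth mappings; see also Lovison and Pecci [11]. Hamada et al. [7] described the solution sets of smooth strongly convex problems under generic linear perturbations, when $n$ is large enough relative to $m$.

For set-valued problems, derivatives are replaced by weak subdifferentials. Yang [22] introduced one whose elements are linear operators, and Chen and Jahn [2] studied a smaller one. Song [20] used the contingent epiderivative instead. Taa [21] obtained multiplier rules under cone-convexity. Huang [8] introduced a weak subdifferential based on the Clarke epiderivative and gave a multiplier rule for nonconvex objectives and geometric sets. The subgradients constructed in [8] belong to the class $\mathcal L$ of rank-one operators $\langle x^*,\cdot\rangle c$, where $c$ is an interior point of the ordering cone.

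The dimension count is lost in this generality. The conditions of Song and Huang can hold on a set of dimension $n$ for an open set of linear perturbations (Example 4.4). This raises two questions. Are the solutions themselves still few? And do the operators outside $\mathcal L$, which the definitions allow but the existence proofs do not use, make a difference?

We answer both affirmatively when the decision and objective spaces are finite dimensional. For an arbitrary problem and almost every linear operator $T$, the solution set of the problem perturbed by $T$ has Hausdorff dimension at most $\frac{11}{6}(m-1)$ (Theorem 3.1). For perturbations $\langle x^*,\cdot\rangle c$ with $c$ fixed, the sharp bound is $\min\{n,2(m-1)\}$ (Theorem 4.2). For instance, with two objectives and two variables the solution set has zero area for almost every $T$, although it can have dimension two for almost every small rank-one perturbation in a fixed direction. We also show that the smooth value $m-1$ is not a valid bound (Theorem 4.3).

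Three lines of earlier work are close to ours.

- Moitra and O'Donnell [14] and Brunsch and Röglin [1] bounded the expected number of Pareto optima of binary programs with $m-1$ randomly perturbed linear objectives. Their bounds have order $n^{2(m-1)}$ in $n$.
- Weak minimizers resemble shadow boundaries, which Ewald, Larman and Rogers [5] studied for convex bodies.
- Orponen [16] and Dąbrowski [3] bounded the dimension of the visible parts of arbitrary compact sets. The sharp planar value $3/2$ is due to Orponen and Rutar; see [17]. These bounds grow with the ambient dimension.

From the work on visible parts we take the idea that Sobolev regularity of projections, as in Peres and Schlag [18], makes a set of large dimension nearly opaque. We combine it with Minty's parametrization of monotone sets [13] and a comparison between the solutions for two different operators.

Section 2 contains notation and four lemmas. Section 3 proves the main theorem. Section 4 treats rank-one perturbations and lower bounds, and compares the results with the multiplier rule.

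## 2 Preliminaries

Except in Corollary 3.4, $X=\mathbb R^n$. The space $Y$ has dimension $m=d+1\ge2$, and $C\subset Y$ is a closed convex pointed cone with nonempty interior. We write $\mathbf B(X,Y)$ for the space of continuous linear operators, $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $B(x,r)$ for an open ball, and $\dim_H$ for Hausdorff dimension. The notation $\alpha\lesssim\beta$ means that $\alpha$ is at most $\beta$ times a constant independent of the scales under consideration.

Let $F:X\rightrightarrows Y$ and $H:X\rightrightarrows Z$ be arbitrary set-valued mappings, $K$ a cone in a vector space $Z$, and $\Omega\subset X$. For $T\in\mathbf B(X,Y)$, consider

$$(\mathrm{SOP}_T)\quad\begin{cases}\min & F(x)-T(x),\\ \text{s.t.} & H(x)\cap(-K)\neq\emptyset,\ x\in\Omega.\end{cases}$$

Let $G$ be the set of pairs $(x,y)$ with $x$ feasible and $y\in F(x)$. For $p=(x,y)$, put $x(p)=x$ and $\pi_T(p)=y-Tx$.

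**Definition 2.1.** A point $p\in G$ is a weak minimizer of $(\mathrm{SOP}_T)$ if $\pi_T(q)-\pi_T(p)\notin-\operatorname{int}C$ for all $q\in G$. It is a local weak minimizer if this holds for all $q\in G$ near $p$. The set of all $x(p)$, with $p$ a local weak minimizer, is denoted by $\operatorname{Sol}(T)$.

**Definition 2.2** ([8, 20, 22])**.** Let $y\in F(x)$. We write $T\in\partial^{\text{y-w}}F(x,y)$ if $(x,y)$ is a weak minimizer of $F-T$ without constraints. We write $T\in\partial^{\text{s-w}}F(x,y)$ if $w-Tu\notin-\operatorname{int}C$ for every $(u,w)$ in the contingent cone to $\operatorname{epi}F$ at $(x,y)$. Using the Clarke tangent cone instead defines $\partial F(x,y)$.

These three sets increase in the order listed [8, Proposition 3.2].

For $n>d$, each $\Theta\in O(n)$ gives orthonormal coordinates $x=(x',x'')\in\mathbb R^d\times\mathbb R^{n-d}$. Let $\nu_\Theta$ be the image of a measure $\nu$ under $x\mapsto x'$. The following identity is the Fourier formula for Riesz energies [12, Theorem 3.10], written in polar coordinates.

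**Lemma 2.3.** *If $\nu$ is a finite measure with compact support in $\mathbb R^n$ and $d\le\alpha<n$, then*

$$\int_{O(n)}\int_{\mathbb R^d}|\widehat{\nu_\Theta}(\xi)|^2|\xi|^{\alpha-d}\,d\xi\,d\Theta=c(n,d,\alpha)\iint|x-y|^{-\alpha}\,d\nu(x)\,d\nu(y).$$

**Lemma 2.4.** *Let $\Gamma$ be a compact subset of a fixed ball in $\mathbb R^k\times\mathbb R^k$. Suppose that $\langle v-\tilde v,x-\tilde x\rangle\ge-\tau$ for all $(v,x),(\tilde v,\tilde x)\in\Gamma$. Then the sections $\Gamma_v=\{x:(v,x)\in\Gamma\}$ satisfy $\int|\Gamma_v|^2\,dv\lesssim\tau^k$.*

*Proof.* Replacing each section by its convex hull preserves the hypotheses. Put $\Gamma^x=\{v:(v,x)\in\Gamma\}$. If $|\Gamma_v|>0$, John's theorem gives an ellipsoid $x_0+E\subset\Gamma_v$ with $E=-E$ and $|E|\ge k^{-k}|\Gamma_v|$.

Let $x\in x_0+E/2$ and $\tilde v\in\Gamma^x$. For $u\in E/2$, both $x+u$ and $x-u$ lie in $\Gamma_v$, so $|\langle v-\tilde v,u\rangle|\le\tau$. Hence $\Gamma^x$ lies in a translate of $2\tau E^\circ$, and $|\Gamma^x|\lesssim\tau^k/|E|$. Therefore

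$$|\Gamma_v|^2\lesssim\tau^k\int_{\Gamma_v}\frac{dx}{|\Gamma^x|}.$$

Integrate in $v$ and apply Tonelli's theorem. For each $x$, the integral of $1/|\Gamma^x|$ over $\Gamma^x$ is at most one. □

A $d\times d$ matrix $A$ is called *$\sigma$-invertible* if $|A\xi|\ge\sigma|\xi|$ for all $\xi$. The lattice in the next proof is familiar from space-time coding [15].

**Lemma 2.5.** *Let $\mathcal A$ be a measurable set of $d\times d$ matrices of operator norm at most $r_0$. If no difference of two elements of $\mathcal A$ is $\sigma$-invertible, then $|\mathcal A|\lesssim\sigma^d$.*

*Proof.* By the Albert–Brauer–Hasse–Noether theorem, there is a central division algebra of degree $d$ over $\mathbb Q$ that splits over $\mathbb R$. One prescribes the local invariants $1/d$ and $-1/d$ at two primes, and zero elsewhere. An order in this algebra is a full lattice $\Lambda\subset\mathbb R^{d\times d}$. The determinant of a nonzero element of $\Lambda$ is its reduced norm, which is a nonzero integer.

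Choose $\rho$ with $\rho^d=\sigma(2r_0)^{d-1}$. Every nonzero element of $\rho\Lambda$ of norm at most $2r_0$ is $\sigma$-invertible. Thus $\mathcal A$ injects into $\mathbb R^{d\times d}/\rho\Lambda$, and $|\mathcal A|\lesssim\rho^{d^2}\lesssim\sigma^d$. □

The last lemma says that the support of a regular density has small holes near most of its points.

**Lemma 2.6.** *Let $d<a<2d$ and $2d-a<b\le d$. Let $f\ge0$ be integrable on $\mathbb R^d$ and vanish outside a compact set $\Sigma$, and suppose that*

$$\mathcal E=\int|\hat f(\xi)|^2|\xi|^{a-d}\,d\xi<\infty.$$

*Given $\phi,R>0$ and $0<\eta<1$, there is a Borel set $\mathcal N$ with*

$$\phi|\mathcal N|\lesssim\eta\|f\|_1+(\eta+R^{a-d}/\phi)\,\mathcal E \tag{2.1}$$

*and the following property. Let $x_0\notin\mathcal N$ and $f(x_0)\ge\phi$. Let $\nu$ be a measure on $B(x_0,c_0\eta R)$ such that $\nu(B(y,r))\le\min\{r,L\}^b$ for all $y$ and $r$, where $L>0$. Then*

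$$\nu(\mathbb R^d\setminus\Sigma)\lesssim\eta^{-1}\phi^{-1}R^dL^{a+b-2d}. \tag{2.2}$$

*All constants, including $c_0\in(0,1)$, depend only on $a,b,d$.*

*Proof.* Choose a real even Schwartz function $\psi$ with $\hat\psi=1$ on $B(0,1)$ and $\hat\psi=0$ outside $B(0,2)$. Put $w(y)=(1+|y|)^{-d-1}$, and write $\psi_r(y)=r^{-d}\psi(y/r)$, and similarly $w_r$. With $r_j=2^{-j}R$, define

$$f_j=f*\psi_{r_j}-f*\psi_{r_{j-1}},\qquad g=\sum_{j\ge1}r_j^{d-a}\,|f_j|^2*w_R.$$

Plancherel's theorem gives $\|g\|_1\lesssim\mathcal E$ and $\|f-f*\psi_R\|_2^2\lesssim R^{a-d}\mathcal E$. Hence (2.1) holds for

$$\mathcal N=\{f*w_R>\phi/\eta\}\cup\{g>\phi/\eta\}\cup\{|f-f*\psi_R|>\phi/2\}.$$

Let $x_0$ be as in the statement. Then $f*\psi_R(x_0)\ge\phi/2$, and on $B(x_0,R)$,

$$|\nabla(f*\psi_R)|\lesssim R^{-1}(f*w_R)(x_0)\le\phi/(\eta R).$$

So $f*\psi_R\ge\phi/4$ on $B(x_0,c_0\eta R)$ if $c_0$ is small. Outside $\Sigma$, the functions $f*\psi_r$ tend to zero pointwise as $r\to0$. Thus $\sum_j|f_j|\ge\phi/4$ on $B(x_0,c_0\eta R)\setminus\Sigma$.

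Since $f_j=f_j*\psi_{r_j/2}$, the Cauchy–Schwarz inequality gives

$$|f_j(\xi)|^2\lesssim r_j^{-d}\int|f_j(y)|^2\,w\big((y-\xi)/r_j\big)^2\,dy.$$

For $\xi\in B(x_0,R)$, bound one factor $w$ by a constant times $w((y-x_0)/R)$. The $\nu$-integral of the other factor is $\lesssim\min\{r_j,L\}^b$. Consequently,

$$\int|f_j|^2\,d\nu\lesssim r_j^{a-2d}\min\{r_j,L\}^bR^dg(x_0).$$

As $a-2d<0<a+b-2d$, summation yields

$$\phi\,\nu(\mathbb R^d\setminus\Sigma)^{1/2}\lesssim\sum_j\|f_j\|_{L^2(\nu)}\lesssim\big(L^{a+b-2d}R^d\phi/\eta\big)^{1/2}.$$

This is (2.2). □

## 3 Dimension of the Solution Set

In this section we prove the main result.

**Theorem 3.1.** *Let $X=\mathbb R^n$ and $\dim Y=m\ge2$, and let $F,H,K,\Omega$ be arbitrary. Then, for Lebesgue almost every $T\in\mathbf B(X,Y)$,*

$$\dim_H\operatorname{Sol}(T)\le\tfrac{11}{6}(m-1).$$

We begin with some reductions. Fix $e\in\operatorname{int}C$. Identify $Y$ with $\mathbb R^d\times\mathbb R$ so that $e=(0,1)$ and $C\supset\{(t,z):|t|\le z\}$. Write $Tx=(Ux,\langle v,x\rangle)$ and $\pi_T=(t_T,z_T)$.

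A local weak minimizer is a weak minimizer over $\operatorname{cl}(G\cap O)$ for some member $O$ of a countable base of bounded open sets. We may therefore assume that $G$ is compact and that $T$ ranges over a fixed closed ball. It suffices to estimate $\dim_Hx(S_T)$, where

$$S_T=\{p\in G: z_T(q)-z_T(p)\ge-|t_T(q)-t_T(p)|\ \text{ for all }q\in G\}. \tag{3.1}$$

The set $\{(T,p):p\in S_T\}$ is compact.

For an integer $k\ge0$, put $\delta=2^{-k}$ and $\tau=\delta^2$. The letter $Q$ denotes a half-open dyadic cube of side $\delta$ in $\mathbb R^n$. The letter $I$ denotes a half-open dyadic cube of side $\tau$ in $\mathbb R^d$, with center $t_I$. We only use cubes meeting fixed balls that contain $x(G)$ and all the sets $t_T(G)$. Define

$$\Psi_{T,I}(q)=z_T(q)+|t_T(q)-t_I|,$$

$$M_T(I)=\{x(q):q\in G,\ \Psi_{T,I}(q)\le\min\nolimits_G\Psi_{T,I}+50d\tau\}.$$

Let $N_T(I)$ be the number of cubes $Q$ whose closure meets $M_T(I)$.

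**Lemma 3.2.** *The following statements hold.*

(i) *If $p\in S_T$, $t_T(p)\in\operatorname{cl}I$, $q\in G$ and $|\pi_T(q)-\pi_T(p)|\le20d\tau$, then $x(q)\in M_T(I)$.*

(ii) *For every $U$ and $I$, $\int N_T(I)^2\,dv\lesssim1$.*

(iii) *Let $n>d$. Fix $\Theta$, $U$, $v''$ and $I$. Let $V(x')$ be the set of $v'$ such that $M_T(I)$ contains a point with first component $x'$. Then $\int|V(x')|^2\,dx'\lesssim\tau^d$.*

*Proof.* By (3.1), $\Psi_{T,I}(p)\le\min_G\Psi_{T,I}+\sqrt d\,\tau$. This gives (i).

If $x\in M_{(U,v)}(I)$ and $\tilde x\in M_{(U,\tilde v)}(I)$, adding the two defining inequalities gives

$$\langle v-\tilde v,x-\tilde x\rangle\ge-100d\tau.$$

Thus (iii) follows from Lemma 2.4 with the two variables interchanged.

For (ii), consider the pairs $(v,v+x+\xi)$ with $x\in M_{(U,v)}(I)$ and $|\xi|\le\sqrt n\,\delta$. They satisfy the hypothesis of Lemma 2.4 with $(100d+n)\tau$ in place of $\tau$. The section at $v$ has measure at least $N_T(I)\delta^n$. □

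The proof of the theorem runs as follows. If the solution sets were too large, most solutions for one operator would nearly coincide, after projection, with solutions for a quite different operator. The solutions for the second operator then supply feasible points along an affine piece of the objective space. This makes too many decisions nearly optimal for the first operator, contrary to Lemma 3.2(ii).

*Proof of Theorem 3.1.* Put $a=11d/6$, and suppose that the assertion fails.

**Step 1. Choice of measures.** For $s>a$ and $c>0$, consider the pairs $(T,\mu)$ in which $\mu$ is a probability measure on $S_T$ satisfying

$$\mu\{p:x(p)\in B(x_0,r)\}\le cr^s\quad\text{for all }x_0,r. \tag{3.2}$$

These pairs form a compact set. By Frostman's lemma, for some $s>a$ and $c$, its projection $\mathcal T$ has positive measure. In particular, $n\ge s>a$. Choose a Borel selection $T\mapsto\mu_T$; see [10] for this and the other measurability facts used below.

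Let $\mathbb P$ be the law of $(\Theta,T,p)$, where $\Theta$ and $T$ are independent and uniform on $O(n)$ and $\mathcal T$, and $p$ has conditional law $\mu_T$. Abbreviate $\mu_T\{p:t_T(p)\in I\}$ to $\mu_T(I)$. Let $I_k(p)$ be the cube of side $4^{-k}$ containing $t_T(p)$.

By (3.2) and Lemma 3.2(i), $\mu_T(I)\lesssim N_T(I)\delta^s$. There are $\lesssim\tau^{-d}$ cubes $I$, so Lemma 3.2(ii) gives

$$\mathbb E\sum_IN_T(I)^2\lesssim\tau^{-d},\qquad \mathbb E\,\mu_T(I_k(p))\lesssim\tau^{s-d}. \tag{3.3}$$

Also $\mathbb P\{\mu_T(I_k(p))<\tau^{d+\gamma}\}\lesssim\tau^\gamma$ for every $\gamma>0$. By the Borel–Cantelli lemma,

$$\underline b(T,p):=\liminf_{k\to\infty}\frac{-\log_4\mu_T(I_k(p))}{k}\in[s-d,d]\quad\text{almost surely}.$$

Fix $\varepsilon>0$, sufficiently small in terms of $d$ and $s-a$. Since $s-d>5d/6$, there is a number

$$b=(1-\beta)d,\qquad 0\le\beta\le1/6,$$

such that $b<\underline b\le b+\varepsilon$ with positive probability. Hence there is a Borel set $\mathcal G$ of pairs $(T,p)$, of positive probability, on which $\underline b\le b+\varepsilon$ and $\mu_T(I_k(p))\lesssim4^{-kb}$ uniformly in $k$. Let $\mu'_T$ be the restriction of $\mu_T$ to the section of $\mathcal G$. Then

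$$\mu_T'\{p:t_T(p)\in B(t,r)\}\lesssim r^b\quad\text{for all }t,r. \tag{3.4}$$

For $L=4^{-l}$, let $\mathcal G_l$ be the part of $\mathcal G$ on which $\mu_T(I_l(p))\ge L^{b+2\varepsilon}$. Every point of $\mathcal G$ belongs to infinitely many $\mathcal G_l$. Therefore $\mathbb P(\mathcal G_l)\ge l^{-2}$ for infinitely many $l$. Fix a large such $l$, and set

$$\lambda=\tfrac56+\tfrac23\beta,\qquad k=\lceil l/\lambda\rceil,\qquad\eta=\tau^\varepsilon,\qquad\kappa=\eta^{-1}\tau^{-\beta d/2}.$$

Thus $\tau\le L$, and $L$ is comparable to $\tau^\lambda$. From now on, implied constants do not depend on $l$, and exponents written $O(1)$ depend only on $d$. By (3.3),

$$\mathbb P\big(\mathcal G\cap\{N_T(I_k(p))>\kappa\}\big)\lesssim\tau^{b-d}\kappa^{-2}=\eta^2. \tag{3.5}$$

**Step 2. Projected densities.** Restrict $\mu_T$ to $\{t_T(p)\in I,\ x(p)\in Q\}$ and project it by $p\mapsto x'(p)$. The resulting measure is carried by the compact set

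$$\Sigma_{T,I,Q}=\{x'(p):p\in S_T,\ t_T(p)\in\operatorname{cl}I,\ x(p)\in\operatorname{cl}Q\}.$$

The dependence on $\Theta$ is suppressed. By (3.2), the $x$-marginal of the restricted measure has $\alpha$-potential $\lesssim\delta^{s-\alpha}$ for $\alpha\in\{d,a\}$. By Lemma 2.3, the projected measure has a density $f_{T,I,Q}$ for almost every $\Theta$. We choose a jointly Borel version. With $\mathcal E_{T,I,Q}$ as in Lemma 2.6,

$$\mathbb E\sum_{I,Q}\|f_{T,I,Q}\|_2^2\lesssim\delta^{s-d},\qquad\mathbb E\sum_{I,Q}\mathcal E_{T,I,Q}\lesssim1. \tag{3.6}$$

The random point determines a quadruple $(T,I,Q,x')$, with $I=I_k(p)$, $x(p)\in Q$ and $x'=x'(p)$. Given $(\Theta,T)$, the law of $(I,Q,x')$ has density $f_{T,I,Q}(x')$.

By (3.6), this density exceeds $\delta^{a-d}=\tau^{5d/12}$ with probability $\lesssim\delta^{s-a}$. It is smaller than $\tau^{n+d}$ with probability $\lesssim\delta^n$. Using (3.5) and the pigeonhole principle, we find $\phi\le\tau^{5d/12}$ such that, with probability $\gtrsim l^{-3}$,

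$$(T,p)\in\mathcal G_l,\qquad N_T(I)\le\kappa,\qquad\phi\le f_{T,I,Q}(x')\le2\phi. \tag{3.7}$$

Define $\sigma$ and $R$ by

$$\sigma^{d/2}=\frac{\eta\,\tau^{d/2}}{\kappa\phi},\qquad R=\frac{L}{\eta^2\sigma}.$$

Then

$$R^d=\eta^{-O(1)}L^d\tau^{-(1+\beta)d}\phi^2. \tag{3.8}$$

Since $a-d=5d/6$ and $\phi\le\tau^{5d/12}$, it follows that

$$R^{a-d}/\phi\lesssim\eta^{-O(1)}\tau^{d(5/36-5\beta/18)}\le\eta^{-O(1)}\tau^{5d/54}\le\eta .$$

Let $\mathcal N_{T,I,Q}$ be the exceptional set of Lemma 2.6. Its construction is Borel in all the parameters. Call $(T,I,Q,x')$ *admissible* if $T\in\mathcal T$, $\mathcal E_{T,I,Q}<\infty$, the last two conditions of (3.7) hold, and

$$x'\in\Sigma_{T,I,Q}\setminus\mathcal N_{T,I,Q}.$$

By (2.1) and (3.6), the probability that (3.7) holds while the quadruple is not admissible is $\lesssim\eta$.

**Step 3. Most admissible quadruples have a partner.** Fix $\Theta$. Split the columns of $T$ as $T=(T',T'')$, with $T'=(U',v')$ and $U'\in\mathbb R^{d\times d}$. Two admissible quadruples $(T,I,Q,x')$ and $(\tilde T,\tilde I,\tilde Q,x')$, with the same $x'$, are said to *meet* if

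$$T''=\tilde T'',\qquad(I+U'x')\cap(\tilde I+\tilde U'x')\ne\emptyset.$$

They are *partners* if, in addition, $Q=\tilde Q$ and $\tilde U'-U'$ is $\sigma$-invertible.

Suppose that they meet. Let $p\in S_T$ and $\tilde p\in S_{\tilde T}$ be any points witnessing $x'\in\Sigma_{T,I,Q}$ and $x'\in\Sigma_{\tilde T,\tilde I,\tilde Q}$. Since $x'(p)=x'(\tilde p)$ and $T''=\tilde T''$,

$$\pi_T(\tilde p)-\pi_T(p)=\pi_{\tilde T}(\tilde p)-\pi_{\tilde T}(p)=:(\Delta t,\Delta z).$$

The meeting condition gives $|\Delta t|\le2\sqrt d\,\tau$. Applying (3.1) to both $p$ and $\tilde p$ gives $|\Delta z|\le|\Delta t|$. Thus

$$|\pi_T(\tilde p)-\pi_T(p)|\le2\sqrt{2d}\,\tau. \tag{3.9}$$

In particular, $\operatorname{cl}\tilde Q$ meets $M_T(I)$ by Lemma 3.2(i).

We claim that

$$\mathbb P\{\text{the quadruple is admissible and has no partner}\}\lesssim\eta. \tag{3.10}$$

Having a partner is an analytic condition. So we may replace the set of admissible quadruples without partners by a Borel subset $\mathcal B$ of full measure in it.

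Fix $T''$, $x'$ and $t\in\mathbb R^d$. For each $U'$, let $I$ be the cube containing $t-U'x'$. Let $J(U')$ be the number of cubes $Q$ such that $(T,I,Q,x')\in\mathcal B$ for some $v'$.

All the quadruples obtained in this way meet one another. By the observation after (3.9), at most $\kappa$ cubes $Q$ occur altogether. For each of them, the matrices $U'$ that occur have no $\sigma$-invertible difference. Lemma 2.5 therefore gives

$$\int J(U')^2\,dU'\le\kappa\int J(U')\,dU'\lesssim\kappa^2\sigma^d. \tag{3.11}$$

For given $U'$, every relevant $v'$ lies in the set $V(x')$ of Lemma 3.2(iii). Replace the sum over $I$ by $\tau^{-d}$ times an integral over $t$. Since the density is at most $2\phi$ on $\mathcal B$,

$$\mathbb P(\mathcal B\mid\Theta)\lesssim\phi\tau^{-d}\int J(U')\,|V(x')|\,dU'\,dt\,dx'\,dT''.$$

All the variables range over bounded sets. After the substitution $t\mapsto t+U'x'$, the cube $I$ no longer depends on $x'$, so Lemma 3.2(iii) bounds the integral of $|V(x')|^2$ by a constant times $\tau^d$. By (3.11) and the Cauchy–Schwarz inequality,

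$$\mathbb P(\mathcal B\mid\Theta)\lesssim\phi\,\kappa\,\sigma^{d/2}\tau^{-d/2}=\eta .$$

This proves (3.10).

Since $\eta=o(l^{-3})$, we can now fix $\Theta$ and $T$ with the following property. The points $p$ that satisfy (3.7), and whose quadruples are admissible and have partners, have $\mu_T$-measure $\gtrsim l^{-3}$.

**Step 4. A partner supplies an affine family of feasible values.** Take such a point $p$ and a partner $(\tilde T,\tilde I,Q,x')$. Put

$$A=\tilde U'-U',\qquad\zeta=(A^{-1})^{\mathsf T}(\tilde v'-v'),\qquad\Sigma=\Sigma_{\tilde T,\tilde I,Q}.$$

Let $\xi\in\Sigma$, and let $q,\tilde p\in S_{\tilde T}$ witness $\xi,x'\in\Sigma$, respectively. By (3.1), $|\pi_{\tilde T}(q)-\pi_{\tilde T}(\tilde p)|\le\sqrt{2d}\,\tau$. Moreover,

$$\pi_T(q)-\pi_T(\tilde p)=\pi_{\tilde T}(q)-\pi_{\tilde T}(\tilde p)+(\tilde T'-T')(\xi-x').$$

Together with (3.9), this shows that for every $u\in A(\Sigma-x')$ there is $q\in G$ with

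$$|x(q)-x(p)|\le\sqrt n\,\delta,\qquad\big|\pi_T(q)-\pi_T(p)-(u,\langle\zeta,u\rangle)\big|\le5\sqrt d\,\tau. \tag{3.12}$$

Let $\omega$ be a measure on $\{|u|\le\sqrt d\,L\}$ with $\omega(B(u,r))\lesssim\min\{r,L\}^b$. Its image under $u\mapsto x'+A^{-1}u$ satisfies the same bound, because $\|A\|\lesssim1$. This image is carried by the closed ball of radius $\sqrt d\,L/\sigma=\sqrt d\,\eta^2R$ about $x'$. For large $l$, Lemma 2.6 applies and gives

$$\omega\big(\mathbb R^d\setminus A(\Sigma-x')\big)\lesssim h:=\eta^{-1}\phi^{-1}R^dL^{a+b-2d}. \tag{3.13}$$

To estimate $h$, put

$$\vartheta=\lambda(1-\beta)+\frac{1-\lambda}{2}=\frac{11}{12}-\frac\beta2-\frac23\beta^2 .$$

Then $\tau^{d\vartheta}$ is comparable to $L^b(\tau/L)^{d/2}$. By (3.8), we have $h\lesssim\eta^{-O(1)}\tau^{d\vartheta'}$, where

$$\vartheta'=\lambda-1-\beta+\frac5{12}+\lambda\Big(\frac56-\beta\Big)=\vartheta+\frac1{36}-\frac\beta9 .$$

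Since $\beta\le1/6$,

$$h\lesssim\eta^{-O(1)}\tau^{d\vartheta+d/108}. \tag{3.14}$$

In particular, $h=o(L^b)$.

First apply (3.13) to $L^{b-d}$ times Lebesgue measure. It shows that $A(\Sigma-x')$ contains a point $u$ with $|u|\le L$ and $\langle\zeta,u\rangle\le-|\zeta|L/2$. Since $p\in S_T$, (3.12) gives $\langle\zeta,u\rangle\ge-|u|-10\sqrt d\,\tau$. Hence $|\zeta|\le2+20\sqrt d$.

Fix a finite $(\tau/L)$-net of this ball. For $\zeta$ in the net, call $u$ *reachable from $(p,\zeta)$* if some $q\in G$ satisfies (3.12) with $6\sqrt d\,\tau$ in place of $5\sqrt d\,\tau$. This is a closed condition on $(p,u)$.

Next apply (3.13) to the image of $\mu'_T$ under $\bar p\mapsto t_T(\bar p)-t_T(p)$, restricted to $\{|u|\le\sqrt d\,L\}$. This is allowed by (3.4). Rounding $\zeta$ to the net, we obtain a Borel set $\mathcal S\subset S_T$ and a Borel choice $p\mapsto\zeta_p$ such that $\mu_T(\mathcal S)\gtrsim l^{-3}$ and every $p\in\mathcal S$ has the following properties:

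(a) $(T,p)\in\mathcal G_l$ and $N_T(I_k(p))\le\kappa$;

(b) the points $\bar p$ for which $u=t_T(\bar p)-t_T(p)$ has norm at most $\sqrt d\,L$ and is not reachable from $(p,\zeta_p)$ have $\mu'_T$-measure $\lesssim h$.

**Step 5. The contradiction.** Divide $\mathcal S$ into classes. Two points are in the same class if they have the same cube $I_l(p)$, and their vectors $t_T(p)/L-\zeta_p$ lie in the same cube of a fixed grid of mesh $\sqrt{\tau/L}$.

By the definition of $\mathcal G_l$, at most $L^{-b-2\varepsilon}$ cubes $I_l(p)$ occur. So the number of classes is

$$\lesssim L^{-b-2\varepsilon}(L/\tau)^{d/2}\lesssim\eta^{-2}\tau^{-d\vartheta}.$$

Let $\mathcal P$ be the set of pairs $(p,\bar p)$ lying in a common class. By the Cauchy–Schwarz inequality,

$$(\mu_T\times\mu_T)(\mathcal P)\gtrsim l^{-6}\eta^2\tau^{d\vartheta}. \tag{3.15}$$

For $(p,\bar p)\in\mathcal P$, put $u=t_T(\bar p)-t_T(p)$. By (b), outside a set of pairs of measure $\lesssim h$, the vector $u$ is reachable from $(p,\zeta_p)$ and $-u$ is reachable from $(\bar p,\zeta_{\bar p})$. Consider such a pair, and set

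$$D=z_T(p)+\langle\zeta_p,u\rangle-z_T(\bar p),\qquad\bar D=z_T(\bar p)-\langle\zeta_{\bar p},u\rangle-z_T(p).$$

Reachability and (3.1) give $D,\bar D\ge-12\sqrt d\,\tau$. Because the two points are in the same class,

$$D+\bar D=\langle\zeta_p-\zeta_{\bar p},u\rangle\le\frac L4\Big|\frac uL+\zeta_p-\zeta_{\bar p}\Big|^2\le\frac{d\tau}{4}.$$

Thus $|D|\le13d\tau$. A point $q$ witnessing the reachability of $u$ therefore satisfies $|\pi_T(q)-\pi_T(\bar p)|\le20d\tau$. By Lemma 3.2(i), $x(q)\in M_T(I_k(\bar p))$.

Hence $x(p)$ is within $\sqrt n\,\delta$ of $M_T(I_k(\bar p))$. By (a) and (3.2), for each $\bar p$ these points $p$ have measure $\lesssim\kappa\delta^s$. Since $d\vartheta\le a/2-\beta d/2$,

$$\kappa\delta^s\le\eta^{-1}\tau^{d\vartheta+(s-a)/2}.$$

Combining this with (3.14) and (3.15), we obtain

$$l^{-6}\lesssim\eta^{-O(1)}\big(\tau^{d/108}+\tau^{(s-a)/2}\big).$$

For sufficiently small $\varepsilon$, the right side decays exponentially in $l$. As $l$ can be arbitrarily large, this is a contradiction. □

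**Corollary 3.3.** *For every $F:\mathbb R^n\rightrightarrows Y$ and almost every $T$,*

$$\dim_H\{x:T\in\partial^{\text{y-w}}F(x,y)\text{ for some }y\in F(x)\}\le\tfrac{11}{6}(m-1).$$

*If $F$ has closed graph and $n>\frac{11}{6}(m-1)$, then $\bigcup_{y\in F(x)}\partial^{\text{y-w}}F(x,y)$ is Lebesgue null for almost every $x$.*

*Proof.* The first assertion is Theorem 3.1 without constraints. If the graph is closed, the corresponding set of pairs $(x,T)$ is $\sigma$-compact, and Fubini's theorem gives the second. □

**Corollary 3.4.** *Let $X$ be a separable Banach space, $P\in\mathbf B(X,\mathbb R^n)$ and $T_0\in\mathbf B(X,Y)$. Then, for almost every $A\in\mathbf B(\mathbb R^n,Y)$,*

$$\dim_HP\big(\operatorname{Sol}(T_0+AP)\big)\le\tfrac{11}{6}(m-1).$$

*Proof.* For each $O$ in a countable base of $X\times Y$, apply Theorem 3.1 to the mapping whose graph is $\{(Px,y-T_0x):(x,y)\in G\cap O\}$. □

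## 4 Rank-One Perturbations and Lower Bounds

In this section we show that Theorem 3.1 fails for rank-one perturbations in a fixed direction, and that its bound cannot be lowered to $m-1$. The next lemma lets us construct examples from compact sets.

**Lemma 4.1.** *Let $G_0\subset X\times Y$ be nonempty and compact, and let $\mathcal T\subset\mathbf B(X,Y)$ be bounded. There is a Lipschitz mapping $F:X\rightrightarrows Y$ with nonempty compact values such that, for each $T\in\mathcal T$, every weak minimizer over $G_0$ is a weak minimizer of $F-T$.*

*Proof.* Fix $e\in\operatorname{int}C$. Choose $\Lambda>0$ such that $\Lambda|u|e-Tu\in C$ for all $u\in X$ and $T\in\mathcal T$. Put

$$F(x)=\{y+\Lambda|x-x_0|e:(x_0,y)\in G_0\}.$$

Then $G_0\subset\operatorname{Gr}F$ and $\pi_T(\operatorname{Gr}F)\subset\pi_T(G_0)+C$. □

**Theorem 4.2.** *Let $e\in\operatorname{int}C$. For every problem and almost every $v\in\mathbb R^n$,*

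$$\dim_H\operatorname{Sol}(\langle v,\cdot\rangle e)\le\min\{n,2(m-1)\}.$$

*There is an unconstrained problem, with a Lipschitz compact-valued objective, for which equality holds for almost every $v$ in the unit ball.*

*Proof.* Make the reductions of Section 3 and take $U=0$. The set $x(S_T)$ is covered by $\sum_IN_T(I)$ cubes of side $2^{-k}$. By Lemma 3.2(ii) and the Borel–Cantelli lemma, for almost every $v$ this number is eventually at most $k^24^{kd}$. This gives the upper bound.

For the example we use a random series and the energy method, as in [9]. Choose coordinates with $e=(0,1)$ and $C\subset\{(t,z):|t|\le z\}$. Let $a_{kij},b_{kij}$ be independent and uniform on $[-1,1]$, and put

$$g(t,v)=\frac{|v|^2}{2}+c\sum_{k\ge1}\frac{1}{k^24^k}\sum_{i\le n,\ j\le d}\big(a_{kij}\cos(2^kv_i+4^kt_j)+b_{kij}\sin(2^kv_i+4^kt_j)\big).$$

For small $c>0$, this function is convex in $v$ and $\frac12$-Lipschitz in $t$. Write $x(t,v)=\nabla_vg(t,v)$, and let

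$$G_0=\big\{\big(x(t,v),\,t,\,\langle v,x(t,v)\rangle-g(t,v)\big):t\in[0,\tfrac14]^d,\ |v|\le1\big\}.$$

Let $T=\langle v_0,\cdot\rangle e$ with $|v_0|\le1$. By convexity, the point with parameters $(t,v)$ has $z_T\ge-g(t,v_0)$, with equality when $v=v_0$. The Lipschitz bound then shows that every point with parameters $(t,v_0)$ is a weak minimizer.

For $t\ne\tilde t$, choose $j$ maximizing $|t_j-\tilde t_j|$, and choose $k$ with $\frac14<4^k|t_j-\tilde t_j|\le1$. For each $i$, one of $a_{kij},b_{kij}$ enters the $i$-th coordinate of $x(t,v_0)-x(\tilde t,v_0)$ with a coefficient of modulus $\gtrsim k^{-2}2^{-k}$. It enters no other coordinate. Hence this random vector has density $\lesssim(k^22^k)^n$, and for $0<\gamma<n$,

$$\mathbb E|x(t,v_0)-x(\tilde t,v_0)|^{-\gamma}\lesssim(k^22^k)^\gamma .$$

The right side is integrable in $(t,\tilde t)$ if also $\gamma<2d$. By Fubini's theorem and the energy criterion, almost surely the image of $x(\cdot,v_0)$ has dimension at least $\min\{n,2d\}$ for almost every $v_0$. Fix such a realization and apply Lemma 4.1. □

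**Theorem 4.3.** *Let*

$$0<\gamma<\frac{2m(m-1)}{2m-1+2m(m-1)/n}.$$

*There is an unconstrained problem on $\mathbb R^n$, with a Lipschitz compact-valued objective, such that $\dim_H\operatorname{Sol}(T)\ge\gamma$ for every $T$ in a neighborhood of zero.*

*Proof.* Use $m$ linearly independent functionals in the interior of the dual cone as coordinates on $Y$. Let $e_i$ be the coordinate vectors, and let $\|\cdot\|$ denote the largest modulus of an entry. Put $\rho(y)=\operatorname{dist}(y,-C)$ in this norm. Then $\rho$ is 1-Lipschitz, and

$$\rho(y)\ge y_i\ \text{ for all }i,\qquad\rho(y)\gtrsim\|y\|\ \text{ if some }y_i=0. \tag{4.1}$$

Let $h=1/N$ for a large integer $N$. Constants in this proof do not depend on $N$. We consider matrices $T$ with $\|T\|\le1$ and rows $T_i$.

Let $\mathcal A=h\mathbb Z^n\cap[-1,1]^n$ and $\mathcal W_i=\{w\in h^2\mathbb Z^m\cap[0,1)^m:w_i=0\}$. For $\alpha\in\mathcal A$ and $w\in\mathcal W_i$, put

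$$p_i(\alpha,w)=\big(\alpha,\ w+o_i(\alpha)+\tfrac12|\alpha|^2e_i\big).$$

Here $o_i(\alpha)\in\{y:y_i=0\}$ depends only on the class of $\alpha/h$ modulo $2$. The offsets of distinct classes are separated by a large constant.

Choose $\alpha^*\in\mathcal A$ with $\|\alpha^*-T_i\|\le h/2$. We claim that, for $(\alpha,w)\ne(\alpha^*,w^*)$,

$$\rho\big(\pi_T(p_i(\alpha,w))-\pi_T(p_i(\alpha^*,w^*))\big)\gtrsim h(h+\|\alpha-T_i\|). \tag{4.2}$$

If $\alpha=\alpha^*$, or if the two classes differ, this follows from the second part of (4.1). Otherwise $\Delta=\|\alpha-T_i\|\ge3h/2$. The $i$-th coordinate of the difference is then

$$\tfrac12\big(|\alpha-T_i|^2-|\alpha^*-T_i|^2\big)\ge\tfrac12(\Delta^2-h^2/4),$$

and the first part of (4.1) applies.

For a label $\omega=((\alpha_1,w^1),\dots,(\alpha_m,w^m))$, let $A_\omega$ be the matrix with rows $\alpha_i$, and put

$$p_\omega=\sum_{i=1}^m(c_1h^2)^{i-1}p_i(\alpha_i,w^i).$$

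For each $T$, fix a matrix $A(T)$ with rows in $\mathcal A$ and $\|A(T)-T\|\le h/2$. Call $\omega$ *correct for $T$* if $A_\omega=A(T)$. There are $M=N^{2dm}$ correct labels.

Let $\omega^*$ be correct and $\omega\ne\omega^*$. Apply (4.2) at the first index where they differ. For small $c_1$, the later terms are absorbed, and we obtain

$$\rho\big(\pi_T(p_\omega)-\pi_T(p_{\omega^*})\big)\gtrsim h^{2m-1}(h+\|A_\omega-T\|). \tag{4.3}$$

Choose a constant $R_0$ with $|p_\omega|\le R_0-1$ for all $\omega$. Let $B_0$ be the closed ball of radius $R_0$ about zero in $X\times Y$. Choose points $b_\omega\in3R_0\mathbb Z^n$ with $|b_\omega|\lesssim M^{1/n}$, depending only on $(w^1,\dots,w^m)$, and injectively so. Define

$$r=c_2h^{2m-1}M^{-1/n},\qquad\Phi_\omega(x,y)=p_\omega+r\big(x+b_\omega,\ A_\omega(x+b_\omega)+hy\big).$$

For small $c_2$, these maps are contractions of $B_0$ into itself. Let $G_0$ be their attractor. On $B_0$,

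$$\|\pi_T\circ\Phi_\omega-\pi_T(p_\omega)\|\lesssim c_2h^{2m-1}(h+\|A_\omega-T\|).$$

Thus, if $c_2$ is small, (4.3) gives

$$\pi_T(\Phi_\omega q)-\pi_T(\Phi_{\omega^*}q^*)\notin-C\quad\text{for all }q,q^*\in B_0. \tag{4.4}$$

Moreover, with $T^{(1)}=(T-A(T))/h$, we have $\|T^{(1)}\|\le1$ and

$$\pi_T(\Phi_{\omega^*}q)-\pi_T(\Phi_{\omega^*}q^*)=rh\big(\pi_{T^{(1)}}(q)-\pi_{T^{(1)}}(q^*)\big). \tag{4.5}$$

Iterate $T\mapsto T^{(1)}$ to obtain $T^{(2)},T^{(3)},\dots$. Consider a point of $G_0$ whose successive labels are correct for $T,T^{(1)},T^{(2)},\dots$. Compare it with any other point at the first label where they differ. By (4.4) and (4.5), it is a weak minimizer.

At each stage, the correct labels have the same $x(p_\omega)$ and separated $b_\omega$. So the $x$-components of these minimizers form a Cantor set with $M$ uniformly separated branches and contraction ratio $r$ at every stage. By the mass distribution principle [6], its dimension is $\log M/\log(1/r)$. As $N\to\infty$, this tends to the upper limit for $\gamma$ in the statement. Apply Lemma 4.1. □

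The following example shows that first-order conditions alone cannot give Theorem 3.1.

**Example 4.4.** Let $E\subset[0,1]$ be the compact set of numbers $\sum_jx_j2^{-j}$ with $x_j\in\{0,1\}$ and $x_{k^2+1}=0$ for all $k\ge1$. The function $\chi(x)=\sum_kx_{k^2}2^{-k}$ is continuous on $E$. Extend it continuously to $\mathbb R$, and define

$$g(x)=\sum_{i=1}^n\int_0^{x_i}\chi(t)\,dt,\qquad F(x)=\{g(x)e\},$$

where $e\in\operatorname{int}C$ and $x_i$ now denotes a coordinate. For each $v\in[0,1]^n$, the set $\{\nabla g=v\}$ has dimension $n$, because it contains a set defined by prescribing binary digits only at positions of density zero.

Take $y^*$ in the dual cone with $\langle y^*,e\rangle=1$. Whenever $\nabla g(x)=T^*y^*$, the functional $y^*$ is nonnegative on $\langle\nabla g(x),u\rangle e+C-Tu$ for every $u$. Therefore

$$T\in\partial^{\text{s-w}}F(x,g(x)e)\subset\partial F(x,g(x)e).$$

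So, for an open set of operators $T$, the conditions of Song and Huang hold on a set of dimension $n$.

**Remark 4.5.** We conclude by comparing these results with earlier ones.

(i) The multiplier rule of [8] requires Lipschitz data, a cone-convex constraint mapping and qualification conditions, and it applies to every solution of a given problem. Theorem 3.1 requires none of these assumptions, but concerns almost every perturbation. By Example 4.4, the points satisfying the rule can form a set of much larger dimension than the solution set.

(ii) The description in [4, 7, 11, 19] does not extend to Lipschitz set-valued objectives. By Theorem 4.3, if $n>2m(m-1)$, the dimension can exceed $m-1$ for all small linear perturbations.

(iii) The exponent $2(m-1)$, which also appears in [1, 14], is sharp along a fixed direction in Huang's class $\mathcal L$. Theorem 3.1 shows that it is not the optimal bound for Hausdorff dimension when all operators are allowed.

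(iv) Let $s_m$ be the least bound for $\dim_H\operatorname{Sol}(T)$ that holds for all $n$, all problems and almost every $T$. We have proved

$$\frac{2m(m-1)}{2m-1}\le s_m\le\frac{11}{6}(m-1).$$

In particular, $4/3\le s_2\le11/6$. We have not determined $s_m$, and we do not claim that either estimate is optimal.

## References

[1] T. Brunsch and H. Röglin, Improved smoothed analysis of multiobjective optimization, *J. ACM* 62 (2015), Article 4.

[2] G.Y. Chen and J. Jahn, Optimality conditions for set-valued optimization problems, *Math. Methods Oper. Res.* 48 (1998) 187–200.

[3] D. Dąbrowski, Visible parts and slices of Ahlfors regular sets, *Discrete Anal.* (2024).

[4] W. de Melo, On the structure of the Pareto set of generic mappings, *Bol. Soc. Brasil. Mat.* 7 (1976) 121–126.

[5] G. Ewald, D.G. Larman and C.A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika* 17 (1970) 1–20.

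[6] K. Falconer, *Fractal Geometry*, 3rd ed., Wiley, Chichester, 2014.

[7] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata and H. Teramoto, Topology of Pareto sets of strongly convex problems, *SIAM J. Optim.* 30 (2020) 2659–2686.

[8] H. Huang, Lagrange multiplier rule for nonconvex set-valued optimization problem, *Pac. J. Optim.* 13 (2017) 403–419.

[9] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed., Cambridge University Press, Cambridge, 1985.

[10] A.S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[11] A. Lovison and F. Pecci, Hierarchical stratification of Pareto sets, arXiv:1407.1755.

[12] P. Mattila, *Fourier Analysis and Hausdorff Dimension*, Cambridge University Press, Cambridge, 2015.

[13] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962) 341–346.

[14] A. Moitra and R. O'Donnell, Pareto optimal solutions for smoothed analysts, *SIAM J. Comput.* 41 (2012) 1266–1284.

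[15] F. Oggier, J.-C. Belfiore and E. Viterbo, Cyclic division algebras: a tool for space-time coding, *Found. Trends Commun. Inf. Theory* 4 (2007) 1–95.

[16] T. Orponen, On the dimension of visible parts, *J. Eur. Math. Soc.* 25 (2023) 1969–1983.

[17] T. Orponen, Planar sets with large visible parts, arXiv:2606.29839.

[18] Y. Peres and W. Schlag, Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions, *Duke Math. J.* 102 (2000) 193–251.

[19] S. Smale, Global analysis and economics I: Pareto optimum and a generalization of Morse theory, in: *Dynamical Systems*, Academic Press, New York, 1973, pp. 531–544.

[20] W. Song, Weak subdifferential of set-valued mappings, *Optimization* 52 (2003) 263–276.

[21] A. Taa, On subdifferential calculus for set-valued mappings and optimality conditions, *Nonlinear Anal.* 74 (2011) 7312–7324.

[22] X.Q. Yang, A Hahn-Banach theorem in ordered linear spaces and its applications, *Optimization* 25 (1992) 1–9.
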